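\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bI}{\bar I}

\title{Average-Case Information Complexity\\ Vanishes with the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a learner reveal less about its sample when the sample is larger?
Nachum and Yehudayoff proved that every class of VC-dimension $d$ has a proper
learner with empirical error at most $\eps$ that reveals $O(d\log(1/\eps))$ bits
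for an average concept, under every distribution on inputs. We show that with
$m$ examples this bound can be multiplied by $d\log\log(1/\eps)/(\eps m)$.
The information therefore tends to zero, at a rate that depends on the class only
through $d$. We also prove that $\Omega(d^2/(\eps m))$ bits can be necessary when
$m\gtrsim d/\eps$, and that the optimal bound is $\Theta(d\log(m/d))$ when
$2d\le m\lesssim d/\eps$. This determines the average-case information complexity
up to logarithmic factors in $1/\eps$. For fixed $\eps$ it is $\Theta(d^2/m)$.
\end{abstract}

\section{Introduction}

This paper is about the following question:
\begin{center}
how much of a sample must be revealed in order to fit it?
\end{center}
As in \cite{XR,BMNSY}, the amount that an algorithm $A$ reveals about its sample
$S$ is the mutual information $I(S;A(S))$. When this quantity is small compared
with the sample size, the algorithm generalizes.

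Bounded VC-dimension does not guarantee small information for every concept.
For proper consistent learners, the information can grow with the size of the
domain \cite{BMNSY,NSY}. Nachum and Yehudayoff discovered that the dependence on
the domain disappears when the concept is drawn from a prior. (The notation is
explained in Section~\ref{sec:prelim}.)

\begin{theorem}[\cite{NY}]\label{thm:NY}
Let $\CC$ have VC-dimension $d$, let $\cP$ be a prior on $\CC$, let $m\ge2$ and let
$0<\eps\le1$. Some proper learner $A$ with empirical error at most $\eps$ satisfies
$\E_{h\sim\cP}\,I(S_h;A(S_h))=O(d\log(2/\eps))$ under every distribution on inputs.
\end{theorem}

This bound is the same for all sample sizes. We show that it is optimal when $m$
is about $d/\eps$, and that beyond this point the information decays like $1/m$:
\[
\text{average information}\;\approx\;\frac{d^2}{\eps m}
\qquad(m\gtrsim d/\eps).
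\tag{Theorems \ref{thm:main} and \ref{thm:lower}}
\]
Here $\approx$ hides a factor of $\log(1/\eps)\log\log(1/\eps)$. The upper bound keeps
all the requirements of Theorem~\ref{thm:NY}. The learner is proper, it does not
know the distribution on inputs, and its empirical error is at most $\eps$ with
probability one on every realizable sample. The learner is also explicit, whereas
the one in Theorem~\ref{thm:NY} comes from the minimax theorem.

\subsection*{Related Work}

\subsubsection*{Information Complexity}
To our knowledge, Theorem~\ref{thm:NY} is the best bound previously stated for this
problem. For worst-case concepts, finite Littlestone dimension implies bounded
information \cite{PNG}. Much of the later work concerns conditional mutual
information (CMI) \cite{SZ}. VC classes have proper learners with CMI
$O(d\log m)$ \cite{SZ}, proper learners cannot always achieve $O(d)$ \cite{HDMR},
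and an improper learner achieves $O(d)$ for evaluated CMI \cite{HW}. These
quantities are at most $I(S;A(S))$, so upper bounds on them do not bound the
information studied here.

\subsubsection*{Stable Algorithms}
The Gibbs algorithm at inverse temperature $\beta$ reveals $O(\beta^2/m)$ bits
\cite{RRTWX}. This is the closest precedent for a decay in $m$. With the natural
choice $\beta\approx d\log(1/\eps)/\eps$ it gives
$d^2\log^2(1/\eps)/(\eps^2m)$, and it controls the error only on average. Our bound is
smaller by a factor of $\log(1/\eps)/(\eps\log\log(1/\eps))$. For the related
notion of replicability, finite classes can be learned from roughly
$\log^2|\CC|/\eps$ examples \cite{Bun}; see \cite{LMPS} for a lower bound. Those
bounds depend on the size of the class.

\subsubsection*{Techniques}
We measure stability by the leave-one-out divergence of Feldman and Steinke
\cite{FS}, which builds on \cite{RRTWX}. Posterior sampling for VC classes was
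analyzed with information theory in \cite{HKS}. Our basic step is a smoothed
version of running the exponential mechanism on a net built from a random
subsample, as Dagan and Feldman do \cite{DF}. The total weight of the smoothed
net is the order-zero diversity of Leinster and Cobbold \cite{LC}; diversity is
related to covering numbers in \cite{Meckes}. Choosing a scale at random so that
logarithms of volumes telescope is familiar from metric partitions \cite{FRT}.
Majorities of three hypotheses go back to \cite{Schapire}, and were used to
reduce a factor of $\log(1/\eps)$ in \cite{Simon}. One of our lower bounds is a
fingerprinting argument in the spirit of \cite{BUV,Livni}. The other uses lines
over a finite field, a class known from private learning \cite{FX}.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Notation}
Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are absolute
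unless we say otherwise. We write $y_+=\max\{y,0\}$, and $T\setminus i$ for
$T\setminus\{i\}$.

\subsubsection*{Learning Theory}
As in \cite{NY}, the domain $\cX$ is finite. The class $\CC\subseteq\{0,1\}^\cX$ has
VC-dimension at most $d$, where $d\ge1$. For inputs $x=(x_1,\dots,x_m)$ and
$h\in\CC$, let $S_h=((x_i,h(x_i)))_{i\in[m]}$. Such samples are \emph{realizable}. A
\emph{learner} is a randomized map from realizable samples to $\{0,1\}^\cX$, and it
is \emph{proper} if its outputs lie in $\CC$. It has \emph{empirical error at most
$\eps$} if on every realizable sample, with probability one, its output mislabels
at most $\eps m$ examples.

We use two classical bounds. By Sauer's lemma \cite{Sauer}, $\CC$ induces at most
$e^d(1+r/d)^d$ labelings on any $r$ inputs. By Haussler's theorem \cite{Haussler},
for every distribution on $\cX$ and $0<\eta\le1$, a subset of $\CC$ whose members
pairwise disagree with probability at least $\eta$ has size at most
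$e(d+1)(2e/\eta)^d\le e^{4d}\eta^{-d}$.

\subsubsection*{Information Theory}
See \cite{CT} for background. If $Z_1,\dots,Z_m$ are independent, the chain rule
gives
\begin{equation}\label{eq:indep}
\sum_i I(Z_i;Y)\le I(Z_1,\dots,Z_m;Y)\le\sum_i I\big(Z_i;Y\mid (Z_j)_{j\ne i}\big).
\end{equation}
If $w$ is a positive function and $Q(f)=w(f)e^{-\phi(f)}/W$ is a probability
distribution, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\E_Q\,\phi\le\log\E_Q\,e^{\phi}=\log\sum_f w(f)-\log W .
\end{equation}

Let $B$ be a randomized procedure that reads a sample. Suppose that for each $i$ we
have chosen a procedure $B^{(i)}$, the $i$th \emph{shadow} of $B$, that ignores the
$i$th example. The \emph{cost} of $B$ on $S$ is
\[
\mathrm{cost}(B,S)=\sum_{i=1}^m\KL\big(B(S)\,\|\,B^{(i)}(S)\big).
\]
We need two properties of the cost, both from \cite{FS}. First, if the examples
are independent then
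\begin{equation}\label{eq:cost}
I(S;B(S))\le\E\,\mathrm{cost}(B,S).
\end{equation}
Indeed, the $i$th term on the right of \eqref{eq:indep} is at most
$\E\,\KL(B(S)\|B^{(i)}(S))$. Second, suppose that several procedures are run in
sequence, each chosen according to the earlier outputs, and that their shadows
are composed in the same way. By the chain rule for $\KL$, the cost of the whole
transcript is the expected sum of the individual costs.

\subsubsection*{Average Complexity}
Let $\cP$ be a prior on $\CC$ and $X$ a distribution on $\cX$. Draw $h\sim\cP$ and
$x\sim X^m$ independently. The \emph{average information} of a learner $A$ is
\[
\bI(A,X)=\E_{h\sim\cP}\,I(S_h;A(S_h))=I(x;A(S_h)\mid h).
\]

\section{The Value of the Information Game}

We use the average information game of \cite{NY}, with the empirical error as a
parameter.

\subsubsection*{The Average Game with an Error Budget}
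\begin{itemize}
\item The class $\CC$, the prior $\cP$, and the numbers $m$ and $\eps$ are public.
\item Learner commits to a proper learner $A$ with empirical error at most $\eps$.
\item Nature sees $A$, answers with a distribution $X$, and collects $\bI(A,X)$.
\end{itemize}
Let $\IC(d,m,\eps)$ be the supremum of $\inf_A\sup_X\bI(A,X)$ over all classes of
VC-dimension at most $d$ and all priors. Throughout the paper,
\[
L=\log(10/\eps).
\]
Theorem~\ref{thm:NY} says that $\IC(d,m,\eps)=O(dL)$. Our main result is the
following.

\begin{theorem}\label{thm:main}
Let $\CC$ have VC-dimension at most $d$, let $\cP$ be a prior on $\CC$, let $m\ge1$ and
let $0<\eps\le1$. There is a proper learner $A$ with empirical error at most $\eps$
such that, for every distribution $X$ on $\cX$,
\[
\E_{h\sim\cP}\,I(S_h;A(S_h))
=O\left(\min\left\{d\log\Big(2+\frac md\Big),\ \
dL\cdot\frac{d\log L}{\eps m}\right\}\right).
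\]
\end{theorem}

The minimum is always $O(dL)$: use the first term if $\eps m\le d\log L$ and the
second otherwise. So Theorem~\ref{thm:main} contains Theorem~\ref{thm:NY}. The first
term is simple, and the improvement lies in the second. Nature can come close to
both terms.

\begin{theorem}\label{thm:lower}
Let $m\ge d\ge2$ and $0<\eps\le1/24$. There is a class of VC-dimension at most $d$ such
that, under the uniform prior, every learner $A$ with empirical error at most
$\eps$, proper or not, satisfies
\[
\sup_X\bI(A,X)=
\begin{cases}
\Omega\big(d\log(2+m/d)\big)&\text{if }\eps m\le d/100,\\[2pt]
\Omega\big(d^2/(\eps m)\big)&\text{if }\eps m> d/100.
\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $m\ge d\ge2$ and $0<\eps\le1/24$.
\begin{enumerate}
\item For fixed $\eps$ we have $\IC(d,m,\eps)=\Theta(d^2/m)$, with constants that
depend only on $\eps$.
\item If $m\le d/(100\eps)$ then $\IC(d,m,\eps)=\Theta(d\log(2+m/d))$.
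\item If $m\ge(d/\eps)L\log L$ then $\IC(d,m,\eps)=O(d)$, with no dependence on $\eps$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:tight}
For $\eps\le1/100$ and $m=\lfloor d/(100\eps)\rfloor$, Theorem~\ref{thm:lower} gives
$\IC(d,m,\eps)=\Omega(dL)$. Hence any bound of the form $K(d,\eps)/m$ that holds for all
$m$ has $K(d,\eps)=\Omega(d^2L/\eps)$. Among such bounds, Theorem~\ref{thm:main} is
optimal up to the factor $\log L$.
\end{remark}

The learner that we construct first is improper. The next lemma shows that this
is harmless in the average game, for every class and at every level of
information.

\begin{lemma}\label{lem:proper}
Let $\cP$ have full support. For every learner $B$ with empirical error at most
$\eps/2$, there is a proper learner $A$ with empirical error at most $\eps$ such that
$\bI(A,X)\le2\bI(B,X)$ for all $X$.
\end{lemma}

Section~\ref{sec:posterior} proves this lemma and the first term of
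Theorem~\ref{thm:main}. Section~\ref{sec:nets} proves the second term, and
Section~\ref{sec:nature} proves Theorem~\ref{thm:lower}. In the upper bounds we
assume that $\cP$ has full support. This loses at most a factor of two, since $\cP$
can be replaced by its average with the uniform distribution.

\section{The Posterior Learner}\label{sec:posterior}

Both learners in this section draw a concept from a posterior distribution.

\begin{proof}[Proof of Lemma~\ref{lem:proper}]
Given a sample with inputs $x$, the learner $A$ runs $B$ and obtains $g$. It then
outputs $f\in\CC$ with probability proportional to $\cP(f)\Pr[B(S_f)=g]$, where $S_f$
is $x$ labeled by $f$. The output satisfies $\Pr[B(S_f)=g]>0$, so $f$ and $g$ disagree on
at most $\eps m/2$ of the inputs. Thus $f$ mislabels at most $\eps m$ examples.

Given $(x,g)$, the output $f$ is an independent copy of the target $h$. Therefore
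\[
I(x;f\mid g,h)\le I(x,h;f\mid g)=I(x;f\mid g)=I(x;h\mid g)\le I(x;h,g)=I(x;g\mid h),
\]
where the last equality holds because $x$ and $h$ are independent. It follows that
$I(x;f\mid h)\le I(x;g\mid h)+I(x;f\mid g,h)\le2I(x;g\mid h)$.
\end{proof}

\begin{lemma}\label{lem:posterior}
Let $A$ draw its output from $\cP$ conditioned on agreeing with the sample. Then
$\bI(A,X)\le d+d\log(1+m/d)$ for all $X$.
\end{lemma}

\begin{proof}
Given $x$, the output $f$ has distribution $\cP$, so $I(x;f)=0$. Hence
$I(x;f\mid h)\le I(x,h;f)=I(h;f\mid x)$. Given $x$, the output depends on $h$ only
through the labels, and Sauer's lemma bounds their entropy.
\end{proof}

\section{Learning Using Soft Nets}\label{sec:nets}

We begin with an informal outline. For a typical target, the accurate concepts
have prior mass at least $e^{-O(dL)}$. To find them, a Gibbs algorithm needs a penalty
of $\lambda\approx dL/(\eps m)$ per mistake, and its cost can be about $\lambda^2\eps m$.
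We instead divide the weight of each concept by the weight of its neighborhood,
measured on a small set $R$ of examples. The new weights behave like a net of size
$e^{O(d\log L)}$. A penalty of $\gamma\approx d\log L/(\eps m)$ then suffices for
accuracy on $R$, and the cost drops to about $\lambda\gamma\eps m$. A majority of three
such steps is accurate on the whole sample.

Fix a realizable sample $S=S_h$. For functions $f,f'$ and $T\subseteq[m]$, let
\[
M(f)=\{i: f(x_i)\ne h(x_i)\},\qquad
\rho_T(f,f')=|\{i\in T: f(x_i)\ne f'(x_i)\}|.
\]
Both can be computed from $S$. The scarcity of accurate concepts is measured by
\[
\kappa(\lambda)=-\log\sum_{f\in\CC}\cP(f)e^{-2\lambda|M(f)|}\ \ge0 .
\]

\begin{lemma}\label{lem:div}
For all $\nu:\CC\to(0,\infty)$, $\lambda>0$ and $T\subseteq[m]$,
\[
\sum_{f\in\CC}\frac{\nu(f)}{\sum_{f'\in\CC}\nu(f')e^{-\lambda\rho_T(f,f')}}
\le e^{6d}\Big(1+\frac{\lambda|T|}{d}\Big)^d .
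\]
\end{lemma}

\begin{proof}
The class can be partitioned into at most $e^{4d}(1+\lambda|T|/d)^d$ cells of
$\rho_T$-diameter at most $2d/\lambda$. If $|T|\le d/\lambda$, one cell suffices.
Otherwise, take a maximal subset with pairwise distances at least $d/\lambda$, assign
each concept to a nearest member of it, and apply Haussler's theorem. For $f$ in a
cell, the denominator is at least $e^{-2d}$ times the $\nu$-weight of the cell. So
each cell contributes at most $e^{2d}$ to the sum.
\end{proof}

\subsection*{One Step}

A step has parameters $0<\gamma\le\lambda$ and a set $R\subseteq[m]$. The set may depend
on the sample, provided that, for every $i$, the set $R\setminus i$ does not depend on
the $i$th example. For $T\subseteq R$ and $f\in\CC$, define
\begin{align*}
\nu(f)&=\cP(f)e^{-\gamma|M(f)|},&
Z_T(f)&=\sum_{f'\in\CC}\nu(f')e^{-\lambda\rho_T(f,f')},\\
q_T(f)&=\frac{\nu(f)}{Z_T(f)}\,e^{-\gamma|M(f)\cap R|},&
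W_T&=\sum_{f\in\CC}q_T(f).
\end{align*}
The step draws $p$ uniformly from $[1/2,1]$, and forms $U\subseteq[m]$ by including
each index independently with probability $p$. It sets $T=U\cap R$, draws $f$ from
$Q_T=q_T/W_T$, and outputs $(U,f)$. Its $i$th shadow does the same after deleting $i$
from $R$ and from all the sets $M(\cdot)$.

\begin{lemma}\label{lem:step}
Let $a=b+\Delta/\gamma$, where
\[
b=\frac{4\kappa(\lambda)}{\lambda}+4d+4d\log\Big(1+\frac{|R|}{d}\Big),\qquad
\Delta=6d+d\log\Big(1+\frac{\lambda|R|}{d}\Big).
\]
With expectations over the randomness of the step,
\begin{enumerate}
\item[(i)] $\E|M(f)\cap R|\le a$;
\item[(ii)] $\E|M(f)|\le3\lambda a/\gamma$;
\item[(iii)] the cost of the step on $S$ is at most
$11e^{2\gamma}\lambda\gamma a+\gamma^2|R|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(\lambda)$. Define the distribution
$G_{T,f}(f')=\nu(f')e^{-\lambda\rho_T(f,f')}/Z_T(f)$. By \eqref{eq:gibbs} with $w=\cP$,
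\begin{equation}\label{eq:local}
\E_{f'\sim G_{T,f}}\big[\gamma|M(f')|+\lambda\rho_T(f,f')\big]\le-\log Z_T(f).
\end{equation}
Note that $\rho_T(f,h)=|M(f)\cap T|$. The assumption $\gamma\le\lambda$ and the triangle
inequality give, respectively,
\begin{equation}\label{eq:lip}
-\log Z_T(h)\le\kappa,\qquad
|\log Z_T(f)-\log Z_T(h)|\le\lambda|M(f)\cap T| .
\end{equation}

\emph{The total weight.} Let $F(p)=\E[\log W_T\mid p]$. We claim that
\begin{equation}\label{eq:range}
-\gamma b\le F(p)\le\Delta\qquad\text{for all }p\in[1/2,1].
\end{equation}
The upper bound holds because $\sum_f\nu(f)/Z_T(f)\le e^\Delta$ by
Lemma~\ref{lem:div}. For the lower bound, let
\[
\xi=\max_{f\in\CC}\big(|M(f)\cap R|-4|M(f)\cap T|\big).
\]
For a fixed set $D\subseteq R$,
\[
\E\big[e^{|D|/4-|D\cap T|}\mid p\big]=\big(e^{1/4}(1-p+p/e)\big)^{|D|}\le1 .
\]
Summing over the distinct sets $M(f)\cap R$, and using Sauer's lemma and Jensen's
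inequality, we get $\E[\xi\mid p]\le4d+4d\log(1+|R|/d)$. By \eqref{eq:lip},
$\nu(f)/Z_T(f)\ge G_{T,h}(f)$ for every $f$. Jensen's inequality, \eqref{eq:local} and
\eqref{eq:lip} now give
\[
-\log W_T\le\gamma\,\E_{f'\sim G_{T,h}}|M(f')\cap R|
\le\gamma\big(\xi+4\,\E_{f'\sim G_{T,h}}\rho_T(h,f')\big)
\le\gamma(\xi+4\kappa/\lambda).
\]
Taking expectations proves \eqref{eq:range}.

\emph{Accuracy.} By \eqref{eq:gibbs} with $w=\nu/Z_T$, we have
$\gamma\E_{Q_T}|M(f)\cap R|\le\Delta-\log W_T$. Together with \eqref{eq:range}, this
proves (i). By \eqref{eq:lip} and (i),
\begin{equation}\label{eq:Z}
\E[-\log Z_T(f)]\le\kappa+\lambda a\le2\lambda a .
\end{equation}
By \eqref{eq:gibbs} with $w=\cP$, we have
$\gamma\E_{Q_T}|M(f)|\le-\log W_T+\E_{Q_T}[-\log Z_T(f)]$. The right side has
expectation at most $\gamma b+2\lambda a\le3\lambda a$, which proves (ii).

\emph{Cost.} The set $U$ has the same distribution in the step and in its shadows.
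So we may condition on $U$ and average at the end. Let $q^{(i)}$ be the weights used
by the $i$th shadow, and let $Q^{(i)}$ be their normalization. Put
$u_i=\log(q_T/q^{(i)})$ and $\psi(u)=u+e^{-u}-1$. Then
\[
\KL(Q_T\|Q^{(i)})=\E_{Q_T}u_i+\log\E_{Q_T}e^{-u_i}\le\E_{Q_T}\psi(u_i).
\]
Let $\pi_i(f)$ be the probability that $i\in M(f')$ when $f'\sim G_{T\setminus i,f}$.
From the definitions, $u_i=\alpha_i+\beta_i-\eta_i$, where
\begin{align*}
\alpha_i(f)&=\log\big(Z_{T\setminus i}(f)/Z_T(f)\big)\in[0,\lambda],\\
\beta_i(f)&=\log\big(1+(e^\gamma-1)\pi_i(f)\big)\in[0,\gamma],\\
\eta_i(f)&=\gamma\,(1+\mathbf 1_{i\in R})\,\mathbf 1_{i\in M(f)}\in[0,2\gamma].
\end{align*}
We use the identity $\psi(u+v)=\psi(u)+\psi(v)+(1-e^{-u})(1-e^{-v})$ twice. For
$(u,v)=(\alpha_i,\beta_i-\eta_i)$, the product is at most $\lambda(1-e^{-\alpha_i})$,
since $1-e^{-v}\le v\le\lambda$. For $(u,v)=(\beta_i,-\eta_i)$, the product is at most
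zero. Moreover, for $u\ge0$ we have $\psi(u)\le u(1-e^{-u})$, $\psi(u)\le u^2/2$ and
$\psi(-u)\le u^2e^u/2$. Therefore
\begin{equation}\label{eq:three}
\psi(u_i)\le2\lambda(1-e^{-\alpha_i})+\tfrac12\beta_i^2
+2\gamma^2e^{2\gamma}\mathbf 1_{i\in M(f)} .
\end{equation}
We sum each of the three terms over $i$ and take expectations.

The first term vanishes for $i\notin T$. For $i\in T$,
\[
\E_{Q_T}[1-e^{-\alpha_i}]=1-\frac{W_{T\setminus i}}{W_T}
\le\log\frac{W_T}{W_{T\setminus i}} .
\]
Differentiating the polynomial $F$ (the Margulis--Russo formula) gives
\[
\E\Big[\sum_{i\in T}\log\frac{W_T}{W_{T\setminus i}}\,\Big|\,p\Big]=pF'(p).
\]
Since $W_T$ is nondecreasing in $T$, we have $F'\ge0$. By \eqref{eq:range}, the
average of $pF'(p)$ over $[1/2,1]$ is at most $2(F(1)-F(1/2))\le2\gamma a$. So the
first term contributes at most $4\lambda\gamma a$.

In the second term, the indices in $T$ contribute at most $\gamma^2|R|$. For
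$i\notin T$ we use $\beta_i^2\le\gamma^2e^\gamma\pi_i(f)$. For these indices
$G_{T\setminus i,f}=G_{T,f}$, so \eqref{eq:local} gives
$\gamma\sum_{i\notin T}\pi_i(f)\le-\log Z_T(f)$. By \eqref{eq:Z}, they contribute at
most $e^\gamma\lambda\gamma a$.

By (ii), the third term contributes at most $6e^{2\gamma}\lambda\gamma a$. Adding the
three contributions proves (iii).
\end{proof}

\subsection*{The Learner}

Set
\[
k=\frac{\eps m}{2},\qquad n=10^{-5}k,\qquad\ell=100L,\qquad
\lambda=\frac{d\ell}{n},\qquad\gamma=\frac{d\log\ell}{n}.
\]
These numbers need not be integers. The learner $B$ works in rounds $t=1,2,\dots$
with fresh randomness. Round $t$ is as follows.
\begin{enumerate}
\item Run three steps with parameters $t\lambda$ and $t\gamma$, obtaining
$f_1,f_2,f_3$. The steps use the sets
\[
R_1=\emptyset,\qquad R_2=M(f_1),\qquad R_3=M(f_1)\cup M(f_2).
\]
\item Let $g$ be the pointwise majority of $f_1,f_2,f_3$.
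\item With probability $\chi(|M(g)|)$, where $\chi(j)=\frac12(1-j/k)_+^2$, output $g$
and stop.
\end{enumerate}
Given the earlier outputs, $R_j\setminus i$ does not depend on the $i$th example, as
a step requires. The $i$th shadow of the stopping test uses $\chi(|M(g)\setminus i|)$.

\begin{lemma}\label{lem:round}
Assume $\gamma\le1/100$, and let $s_t=\kappa(t\lambda)/(td\ell)$. The cost of round $t$
on $S$ is $O\big(t^2e^{t/50}(1+s_t)\,\lambda\gamma n\big)$. If $s_t\le1$, the round stops
with probability at least $1/4$.
\end{lemma}

\begin{proof}
The assumption gives $d\le d\log\ell\le n$. Consider a step of round $t$, and write
$|R|=\ell nz$. The quantities of Lemma~\ref{lem:step} satisfy
\begin{align*}
b&=4s_tn+4d+4d\log(1+\ell nz/d)\le4s_tn+4d+4d\log\ell+4nz\le(4s_t+8+4z)n,\\
\frac{\Delta}{t\gamma}&=n\cdot\frac{6+\log(1+t\ell^2z)}{t\log\ell}
\le n\cdot\frac{6+2\log\ell+tz}{t\log\ell}\le(8+z)n .
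\end{align*}
Put $\sigma=4s_t+16$, and let $a_j$ be the value of $a$ in the $j$th step. We have
shown that $a_j\le\sigma n+5|R_j|/\ell$. By Lemma~\ref{lem:step}(ii),
$\E|M(f_j)|\le3(\lambda/\gamma)\E a_j\le3\ell\,\E a_j$. Applying these bounds in turn,
\[
a_1\le\sigma n,\qquad\E a_2\le16\sigma n,\qquad\E a_3\le256\sigma n,\qquad
\E|R_j|\le51(\lambda/\gamma)\sigma n .
\]
By Lemma~\ref{lem:step}(iii), the three steps together cost
$O(t^2e^{2t\gamma}\sigma\lambda\gamma n)$.

Next consider the stopping test, and let $j=|M(g)|$. The test agrees with its $i$th
shadow unless $i\in M(g)$ and $j<k+1$. In that case put $y=1-(j-1)/k\in(0,1]$. Then
$\chi(j-1)=y^2/2$ and $0\le\chi(j-1)-\chi(j)\le y/k$. Bounding $\KL$ by the
chi-square divergence, the divergence between the two coins is at most
\[
\frac{(\chi(j)-\chi(j-1))^2}{\chi(j-1)(1-\chi(j-1))}\le\frac4{k^2}.
\]
Since $k\ge1$, the test costs at most $4(k+1)/k^2\le8/k\le8\lambda\gamma n$.

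Finally, the majority errs only where two of the three concepts err, so
\[
M(g)\subseteq(M(f_2)\cap R_2)\cup(M(f_3)\cap R_3).
\]
By Lemma~\ref{lem:step}(i), $\E|M(g)|\le272\sigma n$. If $s_t\le1$, this is at most
$5440n\le k/4$. As $\chi$ is convex and nonincreasing, the round then stops with
probability at least $\chi(k/4)>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to give a learner for each term of the minimum.
Lemma~\ref{lem:posterior} handles the first term. If $\gamma>1/100$, then
$\eps m=O(d\log L)$. In this case the first term is $O(dL)$ and the second is
$\Omega(dL)$, so the same learner handles both. Assume from now on that
$\gamma\le1/100$.

On any realizable sample $S_h$ we have $\kappa(t\lambda)\le\log(1/\cP(h))$. So $s_t\le1$
for all large $t$, and $B$ stops with probability one. Since $\chi(j)=0$ for $j\ge k$,
the learner $B$ has empirical error at most $\eps/2$.

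Now fix the inputs $x$ and draw $h\sim\cP$. Apply Lemma~\ref{lem:div} with $\nu=\cP$,
$T=[m]$ and parameter $2t\lambda$:
\[
\E_h\,e^{\kappa(t\lambda)}\le e^{6d}\Big(1+\frac{4\cdot10^5\,t\ell}{\eps}\Big)^d
\le e^{d(17+L+\log(t\ell))}\le e^{td\ell/2}.
\]
The last inequality uses $\ell=100L\ge230$. By Markov's inequality,
$\Pr[s_t>z]\le e^{-tz}$ for all $z\ge1$. In particular, $\E(1+s_t)^2=O(1)$.

Let $N$ be the number of rounds. If $N>2t$, then either $s_j>1$ for some $j>t$, or
rounds $t+1,\dots,2t$ all fail to stop although each has probability at least $1/4$
of stopping. Hence
\[
\Pr[N>2t]\le\sum_{j>t}e^{-j}+(3/4)^t\le2(3/4)^t .
\]
By Cauchy--Schwarz, $\E[\mathbf 1_{N\ge t}(1+s_t)]=O((3/4)^{t/4})$. By
Lemma~\ref{lem:round} and composition, the cost of the transcript of any finite
number of rounds, averaged over $h$, is at most
\[
O(\lambda\gamma n)\sum_{t\ge1}t^2e^{t/50}(3/4)^{t/4}=O(\lambda\gamma n)
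=O\Big(\frac{d^2L\log L}{\eps m}\Big).
\]
The series converges because $e^{1/50}(3/4)^{1/4}<0.96$.

This holds for every $x$. Let $B_t$ be $B$ cut off after $t$ rounds, with a fixed
default output. By \eqref{eq:cost} and data processing, $\bI(B_t,X)$ obeys the same
bound for all $X$ and $t$. The joint distribution of $(h,x,B_t(S_h))$ lives on a finite
set and converges to that of $(h,x,B(S_h))$. So $\bI(B,X)$ obeys the bound too.
Lemma~\ref{lem:proper} turns $B$ into the required proper learner.
\end{proof}

\section{Strategies for Nature}\label{sec:nature}

In this section the prior is uniform, $A$ is any learner with empirical error at
most $\eps$, and $g=A(S_h)$.

\subsection*{Large Samples}

A learner cannot know the label of a point of mass zero, and it must usually be
right on points of mass much larger than $\eps/d$. So its output has to react to
how often a point appears, and this reaction reveals information.

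\begin{lemma}\label{lem:cube}
Let $m\ge d$, $\eps\le1/24$ and $\eps m\ge d/100$. Let $\CC$ consist of all binary
functions on $\{0,1,\dots,d\}$ that vanish at $0$. Then
$\sup_X\bI(A,X)=\Omega(d^2/(\eps m))$.
\end{lemma}

\begin{proof}
Let $\tau=\sqrt{12\eps}$, so that $\tau^2\le1/2$. For $u\in[0,\tau]^d$, define $X_u$ as
follows: choose an index $j\in[d]$ uniformly, return $j$ with probability $u_j^2$, and
return $0$ otherwise. Let $v\in[d]^m$ list the indices chosen for the $m$ examples.
Let $m_j$ be the number of times $j$ appears in $v$, and let $N_j$ be the number of
times $j$ appears in $x$. Let $Y_j=\mathbf 1_{g(j)\ne h(j)}$.

Fix $u$ and condition on $v$. The variables $N_j\sim\mathrm{Bin}(m_j,u_j^2)$ are
independent of each other and of $h$. In this conditional space put
\[
I_j=I(N_j;Y_j),\qquad F_j=\Pr[Y_j=1],\qquad c_j=\Cov(N_j,Y_j).
\]
These are functions of $(u,v)$. By \eqref{eq:indep} and data processing,
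\begin{equation}\label{eq:sumI}
\E_v\sum_jI_j\le I(N_1,\dots,N_d;g\mid h,v)\le I(x,v;g\mid h)=\bI(A,X_u).
\end{equation}
Pinsker's inequality gives $I_j\ge2\,\mathrm{Var}(\E[Y_j\mid N_j])$. By
Cauchy--Schwarz,
\[
|c_j|\le u_j\sqrt{m_j(1-u_j^2)I_j/2}.
\]
Differentiating the distribution of the inputs, for $u_j>0$ we get
\[
\Big|\frac{\partial F_j}{\partial u_j}\Big|=\frac{2|c_j|}{u_j(1-u_j^2)}\le2\sqrt{m_jI_j}.
\]
When $u_j=0$, the label $h(j)$ is independent of the sample, so $F_j=1/2$. Hence for
all $u$,
\[
F_j\ge\frac12-2\int_0^\tau\sqrt{m_jI_j}\,du_j ,
\]
and the right side does not depend on $u_j$.

Now draw $u$ uniformly from $[0,\tau]^d$, so that $\E u_j^2=4\eps$. The learner makes at
least $\sum_jN_jY_j$ mistakes on the sample. Therefore
\[
\eps m\ge\sum_j\E\big[m_ju_j^2F_j+c_j\big]
\ge2\eps m-\sum_j\E\Big[\tau\big(8\eps m_j^{3/2}+m_j^{1/2}\big)\sqrt{I_j}\Big].
\]
Let $\mu=\eps m/d\ge1/100$. Since $m\ge d$, we have $\E m_j^3=O((m/d)^3)$.
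Cauchy--Schwarz gives
\[
(d\mu)^2\le O\big(d(\mu^3+\mu)\big)\cdot\E\sum_jI_j .
\]
So $\E\sum_jI_j=\Omega(d/\mu)$. By \eqref{eq:sumI}, some $u$ has
$\bI(A,X_u)=\Omega(d/\mu)$.
\end{proof}

\subsection*{Small Samples}

Here the learner sees a single point of an unknown line. It must cover this point,
and it cannot cover much more of the line. Someone who knows the line can then
nearly locate the point from the output.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:cube} covers the case $\eps m>d/100$, so assume $\eps m\le d/100$.
Applying that lemma with $d/(100m)\ge\eps$ in place of $\eps$ gives a lower bound of
$\Omega(d)$. We may therefore assume that $m/d$ exceeds a large absolute constant.

Let $r=\lfloor d/2\rfloor\ge d/3$, and choose a prime $q\in[4m/r,8m/r]$. The domain
consists of $r$ disjoint copies of the plane $\mathbb F_q^2$. We identify functions
with subsets of the domain. A concept $h$ is a union of non-vertical lines
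$h_1,\dots,h_r$, one in each plane. No three points of one plane are shattered, so
the VC-dimension is at most $2r\le d$. Let $X$ be uniform and put $\omega=m/(rq^2)$.
Then $1/8\le\omega q\le1/4$.

Let $\varphi:\cX\to\mathbb R$ be any function determined by $(h,g)$. We use
\eqref{eq:indep} together with the variational inequality
$\KL(Q\|X)\ge\E_Q\varphi-\E_X[e^\varphi-1]$, where $Q$ is the distribution of $x_i$ given
$(h,g)$. This gives
\[
\bI(A,X)\ge\sum_iI(x_i;g\mid h)
\ge\E\sum_i\varphi(x_i)-\omega\,\E\sum_{z\in\cX}\big(e^{\varphi(z)}-1\big).
\]
Call a line \emph{light} if it contains at most $\sqrt q$ points of $g$, and
\emph{heavy} otherwise. Set $\varphi=\frac12\log q$ on $g\cap h_j$ for every light $h_j$,
set $\varphi=-1$ on $g\setminus h$, and set $\varphi=0$ elsewhere. Let $V$ be the number
of examples on which $\varphi>0$. At most $\eps m$ examples lie in $g\setminus h$, so
\begin{equation}\label{eq:lines}
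\bI(A,X)\ge\frac{\log q}{2}\,\E V-\eps m-\frac r4+\frac\omega2\,\E|g\setminus h| .
\end{equation}

Call a plane \emph{sparse} if it contains exactly one positive example and at most
$q/2$ negative examples. The first condition holds with probability
$\omega q(1-\frac1{rq})^{m-1}\ge3/32$. Given that condition, the expected number of
negative examples in the plane is at most $m/r\le q/4$. By Markov's inequality, each
plane is sparse with probability at least $3/64$.

Condition on the sample and on $g$, and suppose that plane $j$ is sparse. There are
$q$ non-vertical lines through the positive example, and each negative example
excludes at most one of them. So $h_j$ is uniform over at least $q/2$ lines, which
are disjoint apart from their common point. Suppose that $H$ of these lines are
heavy. Then $h_j$ is heavy with probability at most $2H/q$. Also, whichever of these
lines $h_j$ is, the set $g\setminus h$ has at least $(H-1)(\sqrt q-1)$ points in plane
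$j$. Summing over $j$, the expected number of sparse planes with heavy $h_j$ is at most
\[
\frac{2r}{q}+\frac{2\,\E|g\setminus h|}{q(\sqrt q-1)} .
\]
Every other sparse plane adds one to $V$ unless $g$ mislabels its positive example.
Hence
\[
\E V\ge\frac{3r}{64}-\eps m-\frac{2r}{q}-\frac{2\,\E|g\setminus h|}{q(\sqrt q-1)} .
\]
Substitute this into \eqref{eq:lines}. The coefficient of $\E|g\setminus h|$ is at
least $\frac1q\big(\frac1{16}-\frac{\log q}{\sqrt q-1}\big)$, which is nonnegative
because $q$ is large. Since $\eps m\le0.03r$,
\[
\bI(A,X)\ge\frac{r\log q}{2}\Big(\frac3{64}-0.03-\frac2q\Big)-0.28r
=\Omega\big(d\log(2+m/d)\big).\qedhere
\]
\end{proof}

\section{Discussion}

In the average game, the information first rises with the sample size and then
falls. Until $m$ is about $d/\eps$, the learner has to fit individual examples, and
it may be forced to reveal $\Theta(d\log(m/d))$ bits. After that, the error budget is
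large enough to hide individual examples, and the information decays like $1/m$.

Three questions remain open.
\begin{enumerate}
\item Can the factor $\log L$ be removed from Theorem~\ref{thm:main}? By
Remark~\ref{rem:tight}, this would give the best possible bound of the form
$K(d,\eps)/m$.
\item What is the exact dependence on $\eps$ when $m$ is much larger than $d/\eps$? In
that range our upper and lower bounds differ by a factor of $L\log L$.
\item For which classes and priors can the bound be attained efficiently? Our
learner computes sums over the whole class.
\end{enumerate}

\end{document}
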